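\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}

\DeclareMathOperator{\pers}{Pers}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Persistence Spheres Are Bi-Lipschitz at Every Persistence Diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Persistence spheres, introduced by Pegoraro, represent a persistence diagram by a function on $\Ss^2$. The representation is Lipschitz for the 1-Wasserstein distance, while for its inverse only continuity and local H\"older bounds have been available. We prove that, in the uniform norm, the inverse is Lipschitz at every finite diagram. The second diagram is unrestricted, and may be any measure of finite total persistence. The Lipschitz constant is an explicit sum over the points of the first diagram. It involves neither their multiplicities nor their mutual distances, and it is optimal up to a constant factor whenever no three of the points are collinear. The theorem covers both the weighted and the diagonally augmented spheres. For the latter, the optimal constant for $n$ points in a ball of radius $R\geq1$ has order $nR$. We also determine the optimal H\"older exponents in $L^2(\Ss^2)$, show that both representations are homeomorphisms onto their images on the whole space of persistence measures, and characterize the stable weightings for which the inverse is continuous.
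\end{abstract}

\noindent\textbf{Keywords:} Topological Data Analysis, Persistence Diagrams, Lift Zonoid, Inverse Stability, Partial Optimal Transport

\section{Introduction}

A persistence diagram (PD) lists the birth and death times of the homology classes of a filtered space. Diagrams are compared by Wasserstein distances in which mass may be exchanged with the diagonal \cite{DL}. Since these metric spaces are not linear, statistical work usually begins by mapping them into a normed space. An upper Lipschitz bound for such a map says that it does not amplify noise. A lower bound is what allows a conclusion about the vectors to be carried back to the diagrams.

\paragraph{Persistence Spheres and Their Inverse.}
Building on \cite{GM} and on the lift zonoids of \cite{KM}, Pegoraro \cite{P25} represents a diagram by the support function of the lift zonoid of a weighted copy of it. The main result of \cite{P25} is that this map is Lipschitz for the 1-Wasserstein distance $W_1$ and has a continuous inverse on its image. No modulus of continuity is given for the inverse. The sequel \cite{P26} replaces the weights by a signed augmentation on the diagonal. It proves continuity of the inverse at compactly supported measures, a H\"older-type inverse bound on fixed compact sets, and $L^2$ versions of the continuity results. To our knowledge these are the strongest inverse results for persistence spheres.

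\paragraph{Lower Bounds for Other Representations.}
There are strong obstructions to bi-Lipschitz embeddings of diagram spaces into Hilbert spaces \cite{CB}, and positive results typically bound the cardinality of \emph{both} diagrams. For at most $n$ points, \cite{CCO} compares the sliced Wasserstein distance with $W_1$ within a factor $O(n^2)$. Nonlinear embeddings are built in \cite{BG,MV}, and \cite{TEMPLE} gives a linear one whose lower bound is Lipschitz up to logarithmic factors. For multisets of bounded cardinality, sums of ReLU features satisfy H\"older lower bounds in expectation \cite{DD}, but finitely many such features are never bi-Lipschitz \cite{Amir}. For probability measures, linear lower bounds on sliced distances appear in \cite{Doss} when both measures have $n$ atoms. They appear in \cite{PS,NS} when only one measure is discrete, under hypotheses ensuring that all mass is transported to a nearest atom.

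\paragraph{Main Contributions.}
Let $\Phi$ be either version of the persistence sphere. We prove that, for a diagram $\mu_D$ with support $D$ and \emph{every} measure $\nu$ of finite total persistence,
\[
c\,\|\Phi(\mu_D)-\Phi(\nu)\|_\infty\ \leq\ W_1(\mu_D,\nu)\ \leq\ C\Big(1+\sum_{p\in D}\frac{\|(1,p)\|_2}{w(p)}\Big)\|\Phi(\mu_D)-\Phi(\nu)\|_\infty .
\]
Here $w$ is the weighting, and $w=1$ for the augmented sphere. The first inequality is the known stability. The second is new (Theorem~\ref{teo:main} and Corollary~\ref{cor:lip}), and its constant has the correct order at every diagram in general position (Theorem~\ref{teo:sharp}). The same construction gives $L^2$ bounds with optimal exponents (Theorem~\ref{teo:L2}), and it removes the compact support assumption from the continuity theorem of \cite{P26} (Corollary~\ref{cor:homeo}). Proposition~\ref{prop:weights} shows that, for any stable weighting, continuity of the inverse on diagrams already forces a local Lipschitz bound. It also identifies a hypothesis near the diagonal that has to be added to the inverse theorem of \cite{P25}.

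The proof replaces a Kantorovich potential by a superposition of ReLU functions which lies above it and touches it on $D$. Such one-sided dual certificates are familiar from the super-resolution of positive measures \cite{SRR,KR}. Placing one bump at each point, as in \cite{Woj}, has a cost that depends on the separation of the points. We instead glue cones by Whitney-type partitions of unity at all scales, and show that each point is responsible for only boundedly many nonzero terms. This count is the one behind the linear size of net-trees \cite{HM}. A multiscale synthesis of potentials from other building blocks is used in \cite{TEMPLE}.

\section{Preliminaries}

\subsection{Persistence Diagrams and Persistence Measures}

Let $\Omega=\{(x,y)\in\R^2\mid x<y\}$, let $\Delta$ be its boundary, and let $\pi_\Delta$ be the orthogonal projection onto $\Delta$. We write $|\cdot|$ for the Euclidean norm, $\dist$ for the Euclidean distance, $B(q,r)$ for closed Euclidean balls, and $B_r=B(0,r)$. For $p=(x,y)$ we set
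\[
\hat p=(1,x,y)\in\R^3,\qquad t(p)=\frac{y-x}{2}.
\]
The function $t$ is 1-Lipschitz and $t(p)\leq|p|$. On $\Omega$ it is the $\|\cdot\|_\infty$-distance to $\Delta$.

\begin{defi}
We denote by $\M$ the set of positive Borel measures $\mu$ on $\Omega$ with $\pers(\mu):=\int t\,d\mu<\infty$. A PD is an element $\mu_D=\sum_{p\in D}c_p\delta_p$ of $\M$ with $D$ finite and $c_p$ positive integers.
\end{defi}

\begin{defi}[\cite{DL}]
For $\mu,\nu\in\M$, the distance $W_1(\mu,\nu)$ is the infimum of $\int\|p-q\|_\infty\,d\gamma(p,q)$ over the positive measures $\gamma$ on $\overline\Omega\times\overline\Omega$ whose marginals restrict on $\Omega$ to $\mu$ and $\nu$.
\end{defi}

On PDs this is the usual matching distance, in which the copies of a multiple point can be matched separately. Call $f:\overline\Omega\to\R$ a \emph{potential} if it is 1-Lipschitz for $\|\cdot\|_\infty$ and vanishes on $\Delta$. We use the duality formula \cite{DL,BE}
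\begin{equation}\label{eq:KR}
W_1(\mu,\nu)=\sup\Big\{\int f\,d\nu-\int f\,d\mu\ \Big|\ f\text{ a potential}\Big\},\qquad \mu,\nu\in\M .
\end{equation}
For measures with compact support in $\Omega$, this is the Kantorovich--Rubinstein theorem on the quotient $\overline\Omega/\Delta$. The general case follows by exhaustion, since removing part of a measure changes each side by at most the persistence removed.

\subsection{Lift Zonoids}

The lift zonoid of $\mu=\sum_i c_i\delta_{p_i}$ is the Minkowski sum $Z_\mu$ of the segments $c_i[0,\hat p_i]$ \cite{KM}. Its support function is $v\mapsto\sum_i c_i\relu\langle v,\hat p_i\rangle$, where $\relu(s)=s_+=\max\{s,0\}$. The uniform distance on $\Ss^2$ between two support functions is the Hausdorff distance between the convex bodies. Our uniform estimates for weighted spheres are therefore also estimates for the Hausdorff distance of lift zonoids.

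\section{Persistence Spheres}

\begin{defi}
For $\omega:\Omega\to(0,1]$ put $\Gamma_\omega(p)=\omega(p)\hat p$. As in \cite{P25}, $\omega$ is a \emph{stable} weighting if $\Gamma_\omega$ is Lipschitz and $|\Gamma_\omega|\leq C't$ for some $C'$. We call $\omega$ \emph{non-degenerate} if $|\Gamma_\omega|\geq c't$ for some $c'>0$.
\end{defi}

The differential of $p\mapsto\hat p/|\hat p|$ has norm at most $1/|\hat p|$. Hence $\omega$ is stable exactly when the scalar function $|\Gamma_\omega|$ is Lipschitz and bounded by a multiple of $t$. The weightings shown in \cite{P25} to satisfy the hypotheses of its bi-continuity theorem are
\[
\lambda(p)=\frac{t(p)}{|\hat p|},\qquad \omega_K(p)=\frac2\pi\arctan\frac{\lambda(p)}{K}\quad(K>0).
\]
They are smooth and stable. They are also non-degenerate, because $\lambda\leq1$ and $\arctan$ is concave on $[0,\infty)$.

\begin{defi}
For $\mu\in\M$ and $v\in\Ss^2$, the \emph{weighted} persistence sphere \cite{P25}, for a stable $\omega$, and the \emph{augmented} persistence sphere \cite{P26} are
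\[
\varphi^\omega_\mu(v)=\int\omega(p)\relu\langle v,\hat p\rangle\,d\mu(p),\qquad
S(\mu)(v)=\int\big(\relu\langle v,\hat p\rangle-\relu\langle v,\widehat{\pi_\Delta p}\rangle\big)\,d\mu(p).
\]
\end{defi}

We treat the two together. Except in Proposition~\ref{prop:weights} and Remark~\ref{rmk:effective}, the pair $(\Phi,w)$ is one of the following:
\begin{itemize}
\item $\Phi(\mu)=\varphi_\mu^\omega$ and $w=\omega$, with $\omega$ stable and non-degenerate;
\item $\Phi=S$ and $w=1$.
\end{itemize}
The letters $c,C$ denote positive constants which depend only on $c'$, $C'$ and the Lipschitz constant of $\Gamma_\omega$, and which are absolute when $\Phi=S$. We write $a\asymp b$ for $cb\leq a\leq Cb$. Constants $C_R$ may also depend on $R$. Finally, we set
\[
E_\infty=\|\Phi(\mu)-\Phi(\nu)\|_{L^\infty(\Ss^2)},\qquad E_2=\|\Phi(\mu)-\Phi(\nu)\|_{L^2(\Ss^2)},
\]
and display the arguments $(\mu,\nu)$ only when necessary.

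In both cases $\Phi(\mu)(v)=\int\Psi_v\,d\mu$, where $\Psi_v$ is $C$-Lipschitz and $|\Psi_v|\leq Ct$. So $\Phi(\mu)$ is continuous for every $\mu\in\M$, and \eqref{eq:KR} gives the stability estimate of \cite{P25,P26}:
\begin{equation}\label{eq:stable}
E_2\leq\sqrt{4\pi}\,E_\infty\leq C\,W_1(\mu,\nu).
\end{equation}

\begin{defi}
The \emph{condition number} of a point $p\in\Omega$ is $\kappa(p)=|\hat p|/w(p)\geq1$. That of a finite set $X\subset\Omega$ is $\kappa(X)=\sum_{p\in X}\kappa(p)$.
\end{defi}

Thus $\kappa(p)=|\hat p|$ for the augmented sphere, and $\kappa(p)\asymp|\hat p|^2/t(p)$ for the weighted one.

\subsection{Continuity Theorems}

Our main result compares two arbitrary measures, in terms of how well one of them is approximated by a finite set. All proofs are in Appendix~\ref{app}.

\begin{teo}\label{teo:main}
For all $\mu,\nu\in\M$ and every finite set $X\subset\Omega$,
\[
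W_1(\mu,\nu)\leq C\big(1+\kappa(X)\big)\,\|\Phi(\mu)-\Phi(\nu)\|_\infty+C\int\min\{t(p),\dist(p,X)\}\,d\mu(p).
\]
\end{teo}

\begin{cor}\label{cor:lip}
If $\mu$ has finite support $D$, in particular if $\mu$ is a PD, then for every $\nu\in\M$
\[
c\,E_\infty\leq W_1(\mu,\nu)\leq C\big(1+\kappa(D)\big)E_\infty .
\]
More generally, if $\mu=\sum_{p\in D}c_p\delta_p\in\M$ with $D$ countable, then for every $\nu\in\M$
\[
W_1(\mu,\nu)\leq C\Big(E_\infty+\sum_{p\in D}\min\{c_p\,t(p),\ \kappa(p)E_\infty\}\Big).
\]
\end{cor}

Learning pipelines mostly use the Hilbert norm, for which we have the following bounds. Again nothing is assumed about $\nu$.

\begin{teo}\label{teo:L2}
Let $R\geq1$, let $\mu\in\M$ be concentrated on $B_R$ with $M=\mu(\Omega)<\infty$, and let $\nu\in\M$.
\begin{enumerate}
\item[(a)] If $\mu$ has finite support $D$, then
\[
W_1(\mu,\nu)\leq C_R\Big(E_2+\Big(M\sum_{p\in D}w(p)^{-2}\Big)^{1/3}E_2^{2/3}\Big).
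\]
\item[(b)] In general, $W_1(\mu,\nu)\leq C_R\,(E_2+M^{1-\alpha}E_2^{\alpha})$, where $\alpha=1/3$ for the weighted sphere and $\alpha=2/5$ for the augmented sphere.
\end{enumerate}
\end{teo}

For $\Phi=S$, part (b) is a bound of the type proved in \cite{P26}, which also rests on a Sobolev estimate for ReLU representations. We do not claim the exponent $2/5$ as new. We include it because it comes out of the same proof and is shown below to be optimal.

\begin{cor}\label{cor:homeo}
The map $\Phi$ is a homeomorphism from $(\M,W_1)$ onto its image, both in $C(\Ss^2)$ and in $L^2(\Ss^2)$.
\end{cor}

\subsection{Optimality}

\begin{teo}\label{teo:sharp}
\begin{enumerate}
\item[(a)] Assume that $w$ is of class $C^2$. Let $\mu\neq0$ have finite support $D$, and suppose that no line contains more than $m$ points of $D$. There are finitely supported measures $\nu_\eps\neq\mu$ with $W_1(\mu,\nu_\eps)\to0$ as $\eps\to0$, such that
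\[
\liminf_{\eps\to0}\frac{W_1(\mu,\nu_\eps)}{E_\infty(\mu,\nu_\eps)}\geq\frac{\kappa(D)}{m},
\qquad
E_2(\mu,\nu_\eps)=O\big(W_1(\mu,\nu_\eps)^{3/2}\big).
\]
If $\mu$ is a PD with all multiplicities at least $2$, the $\nu_\eps$ can be taken to be PDs with the same mass as $\mu$.
\item[(b)] Let $\alpha$ be as in Theorem~\ref{teo:L2}(b), and let $\alpha'>\alpha$. Then $W_1(\mu,\nu)/E_\infty^{\alpha'}$ tends to infinity along a sequence of pairs of measures of mass at most $1$, supported in $B_4$, with $E_\infty\to0$.
\end{enumerate}
\end{teo}

By (a), if no three points of $D$ are collinear, the best constant in the inverse bound of Corollary~\ref{cor:lip} lies between $\kappa(D)/2$ and $C\kappa(D)$. Moreover, the exponent $2/3$ in Theorem~\ref{teo:L2}(a) cannot be improved at any finitely supported $\mu\neq0$. By (b), the exponents $1/3$ and $2/5$ are optimal for both norms, so augmentation has a strictly better worst-case exponent than weighting.

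\begin{rmk}
Let $n\geq2$ and $R\geq1$, and consider the PDs with at most $n$ points, counted with multiplicity, in $B_R$. On this class $S$ is a bi-Lipschitz embedding into $C(\Ss^2)$, and the Lipschitz constant of its inverse is $\asymp nR$. The upper bound is Corollary~\ref{cor:lip}. For the lower bound, apply Theorem~\ref{teo:sharp}(a) to $\lfloor n/2\rfloor$ double points on the circle $|p|=R/2$.
\end{rmk}

The last result covers all stable weightings, including the degenerate ones.

\begin{prop}\label{prop:weights}
For a stable weighting $\omega$, the following are equivalent.
\begin{enumerate}
\item[(i)] For PDs, $\|\varphi^\omega_{\mu_{D_n}}-\varphi^\omega_{\mu_D}\|_\infty\to0$ implies $W_1(\mu_{D_n},\mu_D)\to0$.
\item[(ii)] There is $a\in(0,1]$ with $|\Gamma_\omega|\geq a\min\{t,1\}$ on $\Omega$.
\item[(iii)] For every PD $\mu_D$ there are $\eta,A>0$ such that $W_1(\mu_D,\mu_{D'})\leq A\|\varphi^\omega_{\mu_D}-\varphi^\omega_{\mu_{D'}}\|_\infty$ for all PDs $\mu_{D'}$ for which this norm is less than $\eta$.
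\end{enumerate}
\end{prop}

\begin{rmk}\label{rmk:effective}
In \cite{P25}, property (i) is stated for all \emph{effective} weightings, a condition that depends only on the values of $\omega$ outside a large ball. Some assumption near the diagonal is needed as well. The weighting $\omega(p)=\lambda(p)\min\{1,|p|\}$ is stable, and it is effective because it equals $\lambda$ outside $B_1$. Yet the diagram $n\,\delta_{(-1/n,1/n)}$ is at distance $1$ from the empty diagram, while its sphere has uniform norm $\sqrt2/n$. The weightings $\lambda$ and $\omega_K$ are not affected.
\end{rmk}

\section{Conclusion}

In the uniform norm, a persistence sphere determines a finite diagram with an error that is linear in the perturbation, among all persistence measures. The amplification factor is at most of order $1+\kappa(D)$, and this order is attained for supports in general position. Two questions remain. We have not determined the best constant for supports with many collinear points, where our bounds differ by the factor $m$. Also, our Lipschitz bound uses all directions in $\Ss^2$. By \cite{Amir}, it cannot hold at all diagrams for a fixed finite set of directions, and it would be useful to know how many directions are needed to retain it down to a given resolution.

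\appendix

\section{Proofs of the Results}\label{app}

We fix a smooth function $\chi:\R^2\to[0,1]$ which equals $1$ on $B_2$ and is supported in $B_3$.

\subsection{ReLU Representations}

A finite signed measure $\tau$ on $\Ss^2$ \emph{represents} $g:\R^2\to\R$ if
\[
g(p)=\int_{\Ss^2}\relu\langle v,\hat p\rangle\,d\tau(v)\qquad\text{for every }p\in\R^2 .
\]
Let $\|g\|_{(1)}$ be the infimum of $|\tau|(\Ss^2)$ over the representing measures. Let $\|g\|_{(2)}$ be the infimum of $\|\rho\|_{L^2}$ over those of the form $\rho\,dv$, where $dv$ is surface measure. Both quantities are subadditive, and $\|g\|_{(1)}\leq\sqrt{4\pi}\|g\|_{(2)}$. The first is also subadditive along pointwise convergent series, as one sees by summing the representing measures.

Part (b) of the next lemma is a standard estimate; compare \cite{Bach,MSX,P26}. We give the proof because we need the representation to hold on the whole plane.

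\begin{lem}\label{lem:relu}
\begin{enumerate}
\item[(a)] For $q\in\R^2$ and $r>0$, we have $\|r\,g((\cdot-q)/r)\|_{(1)}\leq(r+|\hat q|)\|g\|_{(1)}$.
\item[(b)] If $g$ is smooth and supported in $B_R$, then $\|g\|_{(2)}\leq C_R\|g\|_{H^2}^{1/2}\|g\|_{H^3}^{1/2}$.
\item[(c)] If $\psi$ is smooth and supported in $B_3$, and $|\xi_0|\leq15$, then
\[
\|\psi\|_{(1)}+\big\|\psi\,|\cdot-\xi_0|\big\|_{(1)}\leq C\|\psi\|_{C^3}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Write $v=(v_0,v')$ and $Av=(rv_0-\langle v',q\rangle,v')$. Then
\[
r\relu\big(v_0+\langle v',p-q\rangle/r\big)=\relu\langle Av,\hat p\rangle,
\]
and $0<|Av|\leq r+|\hat q|$ on $\Ss^2$. If $\tau$ represents $g$, the image of $|Av|\,d\tau(v)$ under $v\mapsto Av/|Av|$ represents the rescaled function.

(b) Let $T\rho(P)=\int\relu\langle v,P\rangle\rho(v)\,dv$. By the Funk--Hecke formula \cite[Section 3.4]{Groemer}, $T$ multiplies the spherical harmonics of even degree $\ell$ by
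\[
2\pi\int_0^1sP_\ell(s)\,ds=-\frac{2\pi P_\ell(0)}{(\ell-1)(\ell+2)},
\]
where $P_\ell$ is the Legendre polynomial. Since $|P_\ell(0)|=2^{-\ell}\binom{\ell}{\ell/2}$, this number has absolute value $\asymp(1+\ell)^{-5/2}$. So every smooth even function $G$ on $\Ss^2$ equals $T\rho$ for some $\rho$ with
\[
\|\rho\|_{L^2}\leq C\|G\|_{H^{5/2}}\leq C\|G\|_{H^2}^{1/2}\|G\|_{H^3}^{1/2}.
\]
Apply this to $G(P_0,P')=|P_0|\,g(P'/P_0)$, extended by zero to the equator $P_0=0$. This function is smooth and even, and it is supported where $|P_0|\geq(1+R^2)^{-1/2}$. Hence $\|G\|_{H^j}\leq C_R\|g\|_{H^j}$ for $j=2,3$. Since $g(p)=|\hat p|\,G(\hat p/|\hat p|)$, the measure $\rho\,dv$ represents $g$.

(c) The bound on $\|\psi\|_{(1)}$ follows from (b). For the other term, by (a) we may translate, and assume that $\xi_0=0$ and that $\psi$ is supported in $B_{18}$.

We first check that $\chi|\cdot|$ has finite norm. The cone itself does, because
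\[
|\xi|=\frac12\int_0^{2\pi}\relu(\xi_1\cos s+\xi_2\sin s)\,ds .
\]
For $g=(1-\chi)|\cdot|$, the function $G$ of part (b) is $(1-\chi(P'/P_0))|P'|$. It vanishes near the poles and equals $|P'|$ near the equator, so it extends to a smooth even function on $\Ss^2$. The argument in (b) gives $\|g\|_{(1)}<\infty$, and therefore $\|\chi|\cdot|\|_{(1)}\leq C$.

It remains to treat $\tilde\psi|\cdot|$, where $\tilde\psi=\psi-\psi(0)\chi$ vanishes at the origin. The function $\eta=\chi-\chi(2\,\cdot)$ is supported in $\{1\leq|\xi|\leq3\}$, and $\sum_{i\geq-4}\eta(2^i\xi)=1$ for $0<|\xi|\leq32$. Thus, for every $\xi$,
\[
\tilde\psi(\xi)|\xi|=\sum_{i\geq-4}2^{-i}H_i(2^i\xi),\qquad H_i(\zeta)=\tilde\psi(2^{-i}\zeta)\,|\zeta|\,\eta(\zeta).
\]
Each $H_i$ is smooth and supported in $B_3$. As $\tilde\psi(0)=0$, we have $\|H_i\|_{C^3}\leq C2^{-i}\|\psi\|_{C^3}$. By (a) and (b), the $i$-th summand has norm at most $C2^{-i}\|\psi\|_{C^3}$, and we sum over $i$.
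\end{proof}

\subsection{Reduction to a One-Sided Approximation}

For $q\in\Omega$ let $U_q=B(q,t(q)/2)\subset\Omega$. Put $b=|\Gamma_\omega|$ in the weighted case and $b=t$ in the augmented case. Then $b$ is $C$-Lipschitz and $b\asymp t$. On $U_q$ we have $|\hat p|\geq t(p)\geq t(q)/2$, so $\log b$ and $\log|\hat p|$ are $C/t(q)$-Lipschitz there. Since $w=b/|\hat p|$ or $w=1$, it follows that for $p\in U_q$
\begin{equation}\label{eq:slow}
w(p)\asymp w(q),\qquad\kappa(p)\asymp\kappa(q),\qquad
\Big|\frac1{w(p)}-\frac1{w(q)}\Big|\leq\frac{C|p-q|}{t(q)w(q)}.
\end{equation}

\begin{lem}\label{lem:reduction}
There is a constant $L\leq C$ with the following property. For every potential $f$ there is a continuous $u:\Omega\to(-\infty,0]$ such that
\begin{equation}\label{eq:u}
|u(q)|\leq\frac{L\,t(q)}{w(q)},\qquad|u(p)-u(q)|\leq\frac{L|p-q|}{w(q)}\qquad(q\in\Omega,\ p\in U_q).
\end{equation}
Moreover, let $g$ have compact support in $\Omega$, with $\|g\|_{(1)}<\infty$ and $g\geq u$ on $\Omega$. Then, for all $\mu,\nu\in\M$,
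\begin{equation}\label{eq:certificate}
\int f\,d(\nu-\mu)\leq\big(C+\|g\|_{(1)}\big)E_\infty+\int w\,(g-u)\,d\mu .
\end{equation}
If $\|g\|_{(2)}<\infty$, the same holds with $\|g\|_{(2)}$ and $E_2$ in place of $\|g\|_{(1)}$ and $E_\infty$.
\end{lem}

\begin{proof}
Choose $A\leq C$ with $Ab\geq t$. As $|f|\leq t$, the function $F=f-Ab$ satisfies $-Ct\leq F\leq0$, and it is $C$-Lipschitz. Set $u=F/w$. Then \eqref{eq:u} follows from \eqref{eq:slow} and
\[
|u(p)-u(q)|\leq\frac{|F(p)-F(q)|}{w(p)}+|F(q)|\,\Big|\frac1{w(p)}-\frac1{w(q)}\Big|.
\]

For $P,Q\in\R^3$ we have
\[
\int_{\Ss^2}\relu\langle v,P\rangle\,dv=\pi|P|,\qquad
\int_{\Ss^2}\relu\langle v,P\rangle\,\langle v,Q\rangle\,dv=\frac{2\pi}3\langle P,Q\rangle .
\]
Use the first identity in the weighted case, and the second with $Q=(0,-\frac12,\frac12)$ in the augmented case. They give $b(p)=\int\Psi_v(p)\rho_0(v)\,dv$ with $|\rho_0|\leq1$. The bound $|\Psi_v|\leq Ct$ justifies Fubini's theorem, so $|\int b\,d(\nu-\mu)|\leq CE_2\leq CE_\infty$.

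If $\tau$ represents $g$, then $w(p)g(p)=\int\Psi_v(p)\,d\tau(v)$ on $\Omega$. In the augmented case this uses that $g$ vanishes on $\Delta$. Hence
\[
\int wg\,d(\nu-\mu)=\int_{\Ss^2}\big(\Phi(\nu)-\Phi(\mu)\big)\,d\tau .
\]
This is at most $\|g\|_{(1)}E_\infty$, and at most $\|g\|_{(2)}E_2$ when $\|g\|_{(2)}$ is finite. Finally, write $f=Ab+wg-w(g-u)$, integrate against $\nu-\mu$, and discard the term $-\int w(g-u)\,d\nu\leq0$.
\end{proof}

The last step is the reason why nothing needs to be known about $\nu$ except its positivity.

\subsection{The Multiscale Construction}

Fix a bounded set $X\subset\Omega$. For $k\in\Z$ set
\[
r_k=4^{-k},\qquad X_k=\{q\in X\mid t(q)\geq6r_k\}.
\]
The sets $X_k$ increase with $k$, and they are empty for $k$ sufficiently negative. Choose inductively finite sets $N_k\supset N_{k-1}$, where $N_k$ is maximal among the subsets of $X_k$ with pairwise distances at least $r_k$. Every point of $X_k$ is then at distance less than $r_k$ from $N_k$. For $q\in N_k$ we have $B(q,3r_k)\subset U_q$, and $t\geq3r_k$ on this ball.

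Order each $N_k$ arbitrarily, let $\chi_{k,q}=\chi((\cdot-q)/r_k)$, and define
\[
\theta_{k,q}=\chi_{k,q}\prod_{z\in N_k,\ z<q}(1-\chi_{k,z})\quad(q\in N_k),\qquad
\theta_{k,*}=\prod_{z\in N_k}(1-\chi_{k,z}).
\]
These functions are nonnegative and sum to $1$. The function $\theta_{k,q}$ is supported in $B(q,3r_k)$, and $\theta_{k,*}$ vanishes on $B(q,2r_k)$ for each $q\in N_k$. The balls $B(q,3r_k)$, $q\in N_k$, have bounded overlap. So the derivatives of order $j\leq3$ of all these functions are bounded by $Cr_k^{-j}$.

Now let $u$ be as in Lemma~\ref{lem:reduction}. For $q\in N_k$ we use one of two families of local majorants:
\[
\text{\emph{cones}:}\quad K_{k,q}(p)=u(q)+\frac{L|p-q|}{w(q)},\qquad\qquad
\text{\emph{constants}:}\quad K_{k,q}(p)=u(q)+\frac{3Lr_k}{w(q)} .
\]
We also put $K_{k,*}=0$. For either family, \eqref{eq:slow} and \eqref{eq:u} give
\begin{equation}\label{eq:local}
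0\leq w\,(K_{k,q}-u)\leq Cr_k\qquad\text{on }B(q,3r_k).
\end{equation}
Set $g_k=0$ as long as $X_k$ is empty, and from then on
\[
g_k=\theta_{k,*}\,g_{k-1}+\sum_{q\in N_k}\theta_{k,q}K_{k,q}.
\]
By induction, $g_k$ has compact support contained in $\{t\geq3r_k\}$.

\begin{lem}\label{lem:glue}
For either family and every $k$, the following hold.
\begin{enumerate}
\item[(a)] On $\Omega$ we have $0\leq w\,(g_k-u)\leq C\min\{t,\ \dist(\cdot,X)+r_k\}$.
\item[(b)] We have
\[
g_k-g_{k-1}=\sum_{q\in N_k}\ \sum_{z\in N_{k-1}\cup\{*\}}h_{k,q,z},\qquad
h_{k,q,z}=\theta_{k,q}\,\theta_{k-1,z}\,(K_{k,q}-K_{k-1,z}).
\]
\item[(c)] If $h_{k,q,z}$ is not identically zero, then one of the following occurs:
\begin{enumerate}
\item[(I)] $z\in N_{k-1}$, $|q-z|\leq15r_k$, $w(z)\asymp w(q)$, $\kappa(z)\asymp\kappa(q)$, and $|u(q)-u(z)|\leq Cr_k/w(q)$;
\item[(II)] $z=*$, $q\notin X_{k-1}$, and $|u(q)|\leq Cr_k/w(q)$.
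\end{enumerate}
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $e_k=w(g_k-u)$. Initially $e_k=-wu\in[0,Lt]$, and afterwards
\[
e_k=\theta_{k,*}\,e_{k-1}+\sum_{q\in N_k}\theta_{k,q}\,w\,(K_{k,q}-u).
\]
This is a convex combination. By \eqref{eq:local}, and since $r_k\leq t$ on the support of $\theta_{k,q}$, induction gives $0\leq e_k\leq Ct$. The recursion also shows that
\begin{equation}\label{eq:reset}
e_k(p)\leq Cr_j\qquad\text{whenever }j\leq k\text{ and }\theta_{j,*}(p)=0,
\end{equation}
because $e_k(p)$ is then a convex combination of terms of levels $j,\dots,k$ only.

If $X$ is empty we are done. Otherwise fix $p\in\Omega$, and let $j$ be the largest integer with $j\leq k$ and $r_j>\dist(p,X)$. Then $r_j\leq4\dist(p,X)+r_k$, so it suffices to prove $e_k(p)\leq Cr_j$. Choose $q\in X$ with $|p-q|<r_j$. If $q\in X_j$, then $p$ is within $2r_j$ of $N_j$, and \eqref{eq:reset} applies. If $q\notin X_j$, then $t(p)<7r_j$, and we use $e_k\leq Ct$.

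(b) By definition, $g_k-g_{k-1}=\sum_{q\in N_k}\theta_{k,q}(K_{k,q}-g_{k-1})$. We claim that $\theta_{k-1,*}\,g_{k-2}=0$ on $B(q,3r_k)$ for every $q\in N_k$.

If $q\in X_{k-1}$, there is $z\in N_{k-1}$ with $|q-z|<r_{k-1}$. Then $B(q,3r_k)\subset B(z,2r_{k-1})$, where $\theta_{k-1,*}$ vanishes. If $q\notin X_{k-1}$, then $t<7r_{k-1}$ on $B(q,3r_k)$, whereas $g_{k-2}$ is supported in $\{t\geq12r_{k-1}\}$. This proves the claim.

Hence $g_{k-1}=\sum_{z\in N_{k-1}\cup\{*\}}\theta_{k-1,z}K_{k-1,z}$ on the support of $\theta_{k,q}$. Since the $\theta_{k-1,z}$ sum to $1$, the formula follows.

(c) If $z\in N_{k-1}$, the balls $B(q,3r_k)\subset U_q$ and $B(z,12r_k)\subset U_z$ have a common point $p$. Applying \eqref{eq:slow} and \eqref{eq:u} to the pairs $(p,q)$ and $(p,z)$ gives (I). If $z=*$, the proof of (b) shows that $q\notin X_{k-1}$. Then $t(q)<24r_k$, and \eqref{eq:u} gives (II).
\end{proof}

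\subsection{Proofs of the Continuity Theorems}

\begin{proof}[Proof of Theorem~\ref{teo:main}]
Let $f$ be a potential, take $u$ from Lemma~\ref{lem:reduction}, and construct $g_k$ from the cones. We show that
\begin{equation}\label{eq:linear}
\|g_k\|_{(1)}\leq C\kappa(X)\qquad\text{for every }k.
\end{equation}

\emph{The cost of one term.} Consider a nonzero $h_{k,q,z}$ and substitute $p=q+r_k\xi$. The product $\theta_{k,q}\theta_{k-1,z}$ becomes a smooth function $\psi(\xi)$, supported in $B_3$, with $\|\psi\|_{C^3}\leq C$. By Lemma~\ref{lem:glue}(c),
\[
h_{k,q,z}(q+r_k\xi)=r_k\,\psi(\xi)\big(a_0+a_1|\xi|-a_2|\xi-\xi_0|\big),\qquad|a_0|,|a_1|,|a_2|\leq\frac C{w(q)}.
\]
Here $\xi_0=(z-q)/r_k$ has norm at most $15$ in case (I), and $a_2=0$, $\xi_0=0$ in case (II). Since $r_k\leq t(q)\leq|\hat q|$, parts (a) and (c) of Lemma~\ref{lem:relu} give
\begin{equation}\label{eq:oneterm}
\|h_{k,q,z}\|_{(1)}\leq C\,\frac{r_k+|\hat q|}{w(q)}\leq C\kappa(q).
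\end{equation}

\emph{The number of terms.} The cone at $q$ does not depend on $k$, so $h_{k,q,q}=0$. In case (I), therefore, $q$ and $z$ are distinct points of $N_k$ with $|q-z|\leq15r_k<r_{k-2}$. They cannot both belong to $N_{k-2}$. In case (II), $q\notin N_{k-2}$. So we can charge every nonzero term $h_{k,q,z}$ to a point $q'\in\{q,z\}$ which lies in $N_k\setminus N_{k-2}$. By \eqref{eq:oneterm} and (I), the term has norm at most $C\kappa(q')$.

The sets $N_k$ are nested, so a given $q'\in X$ lies in $N_k\setminus N_{k-2}$ for at most two values of $k$. For each of these, the other index of a term charged to $q'$ is either $*$ or a point of $N_k\cap B(q',15r_k)$. That set is $r_k$-separated, and hence has at most $C$ elements. Thus at most $C$ terms, over all scales together, are charged to $q'$. Summing the increments in Lemma~\ref{lem:glue}(b) proves \eqref{eq:linear}.

\emph{Conclusion.} By \eqref{eq:certificate}, \eqref{eq:linear} and Lemma~\ref{lem:glue}(a),
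\[
\int f\,d(\nu-\mu)\leq C\big(1+\kappa(X)\big)E_\infty+C\int\min\{t,\ \dist(\cdot,X)+r_k\}\,d\mu .
\]
Let $k\to\infty$, using dominated convergence and $\pers(\mu)<\infty$. Then take the supremum over $f$ and apply \eqref{eq:KR}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
For the first statement take $X=D$ in Theorem~\ref{teo:main}, and recall \eqref{eq:stable}. For the second, let $\eps>E_\infty$ and take $X=\{p\in D\mid c_pt(p)>\kappa(p)\eps\}$. This set is finite, because $\kappa\geq1$ and $\pers(\mu)<\infty$. Theorem~\ref{teo:main} gives the stated bound with $\eps$ in place of $E_\infty$. Now let $\eps\downarrow E_\infty$ and use dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:L2}]
Let $X\subset\Omega\cap B_R$. Given a potential $f$, construct $g_k$ from the constants, so that $g_k$ is smooth and supported in $B_{2R}$. Put $\Sigma_k=\sum_{q\in N_k}w(q)^{-2}$. If $N_k$ is nonempty, then $r_k\leq R$.

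By Lemma~\ref{lem:glue}(c), a nonzero $h_{k,q,z}$ equals $\theta_{k,q}\theta_{k-1,z}$ times a number of absolute value at most $Cr_k/w(q)$. Its derivatives of order $j\leq3$ are thus bounded by $Cr_k^{1-j}/w(q)$, and it is supported in $B(q,3r_k)$. For each $q$ at most $C$ indices $z$ occur, and these balls have bounded overlap. Consequently
\[
\|g_k-g_{k-1}\|_{H^2}^2\leq C_R\Sigma_k,\qquad\|g_k-g_{k-1}\|_{H^3}^2\leq C_R\,r_k^{-2}\Sigma_k .
\]
Lemma~\ref{lem:relu}(b) yields $\|g_k-g_{k-1}\|_{(2)}\leq C_R(\Sigma_k/r_k)^{1/2}$. The numbers $\Sigma_k$ do not depend on $f$. Lemma~\ref{lem:reduction}, Lemma~\ref{lem:glue}(a) and \eqref{eq:KR} therefore give, for all $\mu,\nu\in\M$ and $k\in\Z$,
\begin{equation}\label{eq:L2general}
W_1(\mu,\nu)\leq C_R\Big(1+\sum_{j\leq k}(\Sigma_j/r_j)^{1/2}\Big)E_2+C\int\min\{t,\ \dist(\cdot,X)+r_k\}\,d\mu .
\end{equation}

Suppose that $\mu$ is concentrated on $X$, and that $\Sigma_j\leq Ar_j^{-s}$ for all $j$, with $s\in\{0,2,3\}$. Then \eqref{eq:L2general} implies
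\[
W_1(\mu,\nu)\leq C_R\big(E_2+A^{1/2}r_k^{-(1+s)/2}E_2+Mr_k\big).
\]
Taking the infimum over $k\in\Z$, we obtain
\[
W_1(\mu,\nu)\leq C_R\Big(E_2+M^{\frac{1+s}{3+s}}A^{\frac1{3+s}}E_2^{\frac2{3+s}}\Big).
\]
For (a), take $X=D$, $s=0$ and $A=\sum_{p\in D}w(p)^{-2}$.

For (b), take $X=\Omega\cap B_R$. In the augmented case $\Sigma_j=\#N_j\leq C_Rr_j^{-2}$, so we may take $s=2$. In the weighted case, each strip $\{ir_j\leq t<(i+1)r_j\}$ with $i\geq6$ contains at most $C_R/r_j$ points of $N_j$, and $1/w\leq C_R/(ir_j)$ at these points. Thus $\Sigma_j\leq C_Rr_j^{-3}\sum_{i\geq6}i^{-2}$, and we may take $s=3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:homeo}]
Let $\mu\in\M$ and $\eps>0$. Let $X$ consist of the first $k$ terms of a dense sequence in $\Omega$. By dominated convergence, the last term of \eqref{eq:L2general} is less than $\eps$ for $k$ large; note that its constant does not depend on $R$. Fix such a $k$. Then $W_1(\mu,\nu)\leq A\,E_2(\mu,\nu)+\eps$ for all $\nu\in\M$, with $A$ independent of $\nu$. Hence $\Phi$ is injective, and $E_2(\mu,\nu_n)\to0$ implies $W_1(\mu,\nu_n)\to0$. The remaining implications are \eqref{eq:stable}.
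\end{proof}

\subsection{Proofs of the Optimality Results}

The examples are built by splitting an atom symmetrically, a device also used in \cite{Amir,DD}. They rely on the identity
\begin{equation}\label{eq:tent}
\relu(s+s')+\relu(s-s')-2\relu(s)=(|s'|-|s|)_+ .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{teo:sharp}]
(a) Write $\mu=\sum_{p\in D}c_p\delta_p$ and fix $a>0$ with $2a\leq\min_pc_p$. For a PD with multiplicities at least $2$, take $a=1$. Let $h_p=\kappa(p)\,p/|p|$, which is well defined because $0\notin\Omega$. For small $\eps>0$ put
\[
\nu_\eps=\mu+a\sum_{p\in D}\big(\delta_{p+\eps h_p}+\delta_{p-\eps h_p}-2\delta_p\big)\in\M .
\]
In this part, implied constants in $O(\cdot)$ may depend on $\mu$ and $w$. Clearly $W_1(\mu,\nu_\eps)=O(\eps)$. The $\|\cdot\|_\infty$-distance to $D\cup\Delta$ is a potential, and for small $\eps$ it gives
\begin{equation}\label{eq:Wlower}
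W_1(\mu,\nu_\eps)\geq2a\eps\sum_{p\in D}\|h_p\|_\infty\geq a\eps\,\kappa(D).
\end{equation}

Let $\Gamma(p)=w(p)\hat p$, and let $V_p$ be the derivative of $\Gamma$ at $p$ along $h_p$. Up to a multiple of $\hat p$, the vector $V_p$ equals $w(p)(0,h_p)=|\hat p|\,(0,p/|p|)$. The component of $(0,p/|p|)$ orthogonal to $\hat p$ has length $(1-|p|^2/|\hat p|^2)^{1/2}=1/|\hat p|$. So $V_p$ is the sum of a unit vector and a multiple of $\hat p$. For $v\in\R^3$ define
\[
\Theta(v)=\sum_{p\in D}\big(\eps|\langle v,V_p\rangle|-w(p)|\langle v,\hat p\rangle|\big)_+ .
\]
This function is nonnegative and positively homogeneous. For small $\eps$ and $|v|\leq1$,
\begin{equation}\label{eq:bands}
\Theta(v)\leq\sum_{p\in D}\big(\eps-\tfrac12w(p)|\langle v,\hat p\rangle|\big)_+ .
\end{equation}
No unit vector is orthogonal to $m+1$ of the vectors $\hat p$, since the corresponding points would be collinear. By compactness, for small $\eps$ at most $m$ summands in \eqref{eq:bands} are nonzero at any $v\in\Ss^2$. So $\Theta\leq m\eps$ on $\Ss^2$, and by homogeneity on the unit ball.

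In the weighted case $\Gamma(p\pm\eps h_p)=\Gamma(p)\pm\eps V_p+O(\eps^2)$, and \eqref{eq:tent} gives
\[
\Phi(\nu_\eps)-\Phi(\mu)=a\Theta+O(\eps^2)
\]
uniformly on $\Ss^2$. In the augmented case let $\Pi(v_0,v')=(v_0,\pi_\Delta v')$. This is an orthogonal projection of $\R^3$ with $\langle v,\widehat{\pi_\Delta p}\rangle=\langle\Pi v,\hat p\rangle$, and \eqref{eq:tent} gives
\[
\Phi(\nu_\eps)-\Phi(\mu)=a(\Theta-\Theta\circ\Pi).
\]
In both cases $E_\infty\leq am\eps+O(\eps^2)$, which together with \eqref{eq:Wlower} proves the first claim. By \eqref{eq:bands}, $\Theta$ and $\Theta\circ\Pi$ are supported on $\Ss^2$ in finitely many bands of width $O(\eps)$ around great circles. Hence $E_2=O(\eps^{3/2})$, which proves the second.

(b) It suffices to find pairs of mass at most $C$, since both measures may then be divided by $C$. Let $N\geq2$ be an integer.

\emph{Weighted sphere.} Put $\eps=1/(4N)$, $h=(\eps,\eps)$ and $p_j=(-\eps,\eps)+4jh$ for $1\leq j\leq N$. Define
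\[
\mu=\sum_j\frac{2\eps^2}{\omega(p_j)}\,\delta_{p_j},\qquad
\nu=\sum_j\sum_\pm\frac{\eps^2}{\omega(p_j\pm h)}\,\delta_{p_j\pm h}.
\]
All these points lie in $B_4$ and have $t=\eps$. So $\omega\asymp\eps$ at each of them, and both masses are $\asymp1$. The $\|\cdot\|_\infty$-distance to $\{p_1,\dots,p_N\}\cup\Delta$ equals $\eps$ on the support of $\nu$, whence $W_1(\mu,\nu)\geq c\eps$. For $v\in\Ss^2$ let $s=\langle v,(1,-\eps,\eps)\rangle$ and $s'=\langle v,(0,h)\rangle$. By \eqref{eq:tent},
\[
\varphi^\omega_\nu(v)-\varphi^\omega_\mu(v)=\eps^2\sum_j\big(|s'|-|s+4js'|\big)_+ .
\]
At most one summand is nonzero, so $E_\infty\leq\sqrt2\,\eps^3$. This excludes every exponent above $1/3$.

\emph{Augmented sphere.} We use random signs on a grid, in the spirit of the zonotope approximations of \cite{BL}. Put $h=(-1,1)/(4N)$ and $p_{ij}=(i/N,\,2+j/N)$ for $1\leq i,j\leq N$. For independent uniform signs $s_{ij}$, let $\nu$ and $\mu$ be the positive and negative parts of
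\[
N^{-2}\sum_{i,j}s_{ij}\big(\delta_{p_{ij}+h}+\delta_{p_{ij}-h}-2\delta_{p_{ij}}\big).
\]
Both have mass $2$ and are supported in $\Omega\cap B_4$. The function
\[
f=-\sum_{i,j}s_{ij}\Big(\frac1{4N}-\|\cdot-p_{ij}\|_\infty\Big)_+
\]
is a potential, because its summands have disjoint supports contained in $\Omega$. It gives $W_1(\mu,\nu)\geq1/(2N)$. Since $\pi_\Delta h=0$, the diagonal terms cancel, and
\[
S(\nu)(v)-S(\mu)(v)=N^{-2}\sum_{i,j}s_{ij}\big(|\langle v,(0,h)\rangle|-|\langle v,\hat p_{ij}\rangle|\big)_+ .
\]
A summand is nonzero only if $\{p\mid\langle v,\hat p\rangle=0\}$ is a line passing within $|h|$ of $p_{ij}$. For fixed $v$, the right-hand side is therefore a sum of at most $CN$ independent centred variables bounded by $N^{-3}$. By Hoeffding's inequality, its absolute value exceeds $AN^{-5/2}\sqrt{\log N}$ with probability at most $2N^{-cA^2}$. It is also $C$-Lipschitz in $v$. Take a union bound over an $N^{-3}$-net of $\Ss^2$ with at most $CN^6$ points, with $A$ a large constant. We obtain a choice of signs for which $E_\infty\leq CN^{-5/2}\sqrt{\log N}$. This excludes every exponent above $2/5$.
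\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Clearly (iii) implies (i).

Suppose that (ii) fails, and choose $p_n\in\Omega$ with $|\Gamma_\omega(p_n)|/\min\{t(p_n),1\}\to0$. Let $c_n=\lceil1/t(p_n)\rceil\leq2/\min\{t(p_n),1\}$. The diagram $c_n\delta_{p_n}$ is at distance $c_nt(p_n)\geq1$ from the empty diagram, and its sphere has uniform norm $c_n|\Gamma_\omega(p_n)|\to0$. So (i) fails.

Finally assume (ii), and fix $\mu_D$. Choose $T\geq1$ with $t<T$ on $D$. Choose a smooth $\theta:\R^2\to[0,1]$ which equals $1$ on $D$ and has compact support in $\{0<t<T\}$. The function $p\mapsto|\hat p|$ is represented by $\pi^{-1}dv$. So, by Lemma~\ref{lem:relu}(b), the function $g(p)=(1-\theta(p))|\hat p|$ has $0<\|g\|_{(1)}<\infty$. For every PD $\mu_{D'}$,
\[
\int(1-\theta)\,|\Gamma_\omega|\,d\mu_{D'}=\int\omega g\,d(\mu_{D'}-\mu_D)\leq\|g\|_{(1)}\,\|\varphi^\omega_{\mu_D}-\varphi^\omega_{\mu_{D'}}\|_\infty .
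\]
A point of $D'$ with $t\geq T$ contributes at least $a$ to the left-hand side. Hence, if the last norm is less than $\eta=a/\|g\|_{(1)}$, both diagrams lie in $\{t<T\}$.

Now let $\omega'=\max\{\omega,a\lambda/T\}$. We have $|\Gamma_{\omega'}|=\max\{|\Gamma_\omega|,at/T\}$, so $\omega'$ is stable and non-degenerate. By (ii) it coincides with $\omega$ on $\{t<T\}$. The two diagrams therefore have the same spheres for $\omega$ as for $\omega'$, and Corollary~\ref{cor:lip}, applied to $\omega'$, gives (iii).
\end{proof}

\end{document}
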